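# Offline Evaluation under the User Browsing Model: A Threshold at Two and a Three-Halves Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking policies are usually tested on logged clicks before deployment. Under the User Browsing Model (UBM), examination depends on the last click, so the value of a new ranking depends on clicks that never took place. He et al. (2020) simulate these clicks inside their UBM-IPS estimator. We ask how many records any estimator needs when each user appears once and no model of attractiveness is assumed. Let $\rho$ be the ratio of the largest to the smallest examination probability.

First, we identify the unique unbiased single-record estimator. Second, under the monotonicity assumptions of He et al., the click rate can be estimated to accuracy $\varepsilon$ from $O(\varepsilon^{-2})$ records, uniformly in the list length, if $\rho<2$. This is impossible if $\rho>2$. Third, above the threshold the minimax sample complexity is $\varepsilon^{-\Theta(\rho^{3/2})}$. The upper bound is independent of the list length, and the lower bound holds even for uniformly shuffled logs that record which items were viewed. Finally, without monotonicity the exponent becomes $\tilde\Theta(\rho^2)$.

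## 1 Introduction

A mobile user who clicks an item becomes more likely to view the items just below it. The UBM [2] describes this with an examination probability $w_{k,j}$ for position $k$ when the last click was at position $j$. He et al. [1] build a bandit algorithm on this model and evaluate it offline by reordering the items of each logged record. They report the probability of at least one click, $CTR_{set}$, and the expected number of clicks, $CTR_{sum}$.

Their importance weights involve the distribution of the last click under the new order, which depends on the user's unknown preferences. They sample it by clipping estimated rewards to $[0,1]$. If contexts do not repeat, as is common with personalized features, this leaves a bias that more data does not remove (Appendix B).

This paper asks what can be achieved in that situation. The obstacle is that $CTR_{sum}$ is a polynomial of degree up to the list length $K$ in the user's preferences. A single record shows only a thinned copy of those preferences, and direct debiasing multiplies up to $K$ importance weights. We give the unbiased estimator, locate the threshold at which the usual rate fails, determine the order of the exponent above it, and measure what monotonicity contributes.

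| Metric and model | Records needed, worst case over $K$ |
|---|---|
| $CTR_{sum}/K$, position-based model | $O(\rho\,\varepsilon^{-2})$ (standard) |
| $CTR_{set}$, UBM | $\varepsilon^{-2\max\{1,\rho-1\}+o(1)}$ (adapted from [13]) |
| $CTR_{sum}/K$, monotone UBM, $\rho<2$ | $\Theta_\rho(\varepsilon^{-2})$ |
| $CTR_{sum}/K$, monotone UBM, $\rho>2$ | $\varepsilon^{-\Theta(\rho^{3/2})}$, and at least $\varepsilon^{-2(\rho-1)+o(1)}$ |
| $CTR_{sum}/K$, arbitrary UBM | $\varepsilon^{-\tilde\Theta(\rho^{2})}$ |

Dependence on the last click thus moves the position bias from a multiplicative factor into the exponent. The weights reported in [1] give $\rho\approx3.2$ for Taobao and $\rho=64$ for Yandex, both above the threshold.

## 2 Related Work

Inverse propensity estimators for rankings are well understood when the value is linear in attractiveness [3, 4]. Vardasbi et al. [5] divide each click by its examination probability given the earlier clicks, and we use the same variables. Estimators that allow interactions between positions reweight by the logging probabilities of partial lists [6, 7, 8], or use ratios of click probabilities that must be supplied or estimated [9]. Oosterhuis [10] studies the limits of unbiased click corrections. We know of no earlier minimax analysis of offline evaluation under the UBM.

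The closest statistical problem is lossy population recovery [11, 12], where one estimates the probability of a binary string from partly erased samples. Polyanskiy, Suresh and Wu [13] determine its exponent and find a transition at erasure probability $1/2$; see also [14]. Our result for $CTR_{set}$ and the impossibility half of our threshold are adaptations of their work. Their theory does not settle $CTR_{sum}$, which aggregates a number of strings that grows with $K$ and turns out to have an exponent of higher order.

Several of our tools are borrowed:

- Smoothing by Poisson tails, a form of Borel summation, comes from Orlitsky, Suresh and Wu [15].
- Our polynomial $p$ is a variant of the small-error approximations of OR in [16, 17].
- The lower bounds use a variant of Špalek's dual polynomial [18], composed as for AND–OR trees [19, 20] and read as bounded indistinguishability [21]. A recent preprint on learning with erasures [22] also draws on this literature.
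- The fractional exponent is analogous to that of Surjectivity [23, 24], another AND of ORs on sparse inputs.
- Our coupling resembles the reverse firework process [25].

## 3 Problem Statement and Formulation

A record concerns $K$ items, numbered by their positions in the *target* list. The user has an unobserved attractiveness vector $\gamma\in[0,1]^K$. An item $i$ shown at position $k$ is clicked with probability $w_{k,j}\gamma_i$, where $j$ is the position of the last click and $j=0$ if there is none. The record contains the logged order $\sigma$ and the clicks. The $n$ records are independent, and $(\gamma,\sigma)$ has an arbitrary common law. Features may be used to choose both orders, but we assume no relation between features and $\gamma$.

As in [1], the weights are known. Dividing $w$ by its maximum and multiplying $\gamma$ by that maximum changes nothing, so we assume
$$\mu\le w_{k,j}\le1,\qquad \mu=1/\rho,\qquad \lambda=1-\mu .$$
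The weights are *monotone* if $w_{k,j}$ is nondecreasing in $j$ and nonincreasing in $k$. These are the two assumptions of [1]. Our upper bounds for monotone weights use only the first.

Position $k$ of the target list is clicked with probability $f_k(\gamma)$, where $q_0(0)=1$ and
$$
f_k(x)=x_k\sum_{j<k}w_{k,j}\,q_{k-1}(j),\qquad q_k(k)=f_k(x),\qquad q_k(j)=(1-w_{k,j}x_k)\,q_{k-1}(j)\quad(j<k). \tag{1}
$$
Each $f_k$ is multilinear. The two metrics are
$$CTR_{sum}=\mathbb E\sum_k f_k(\gamma),\qquad CTR_{set}=1-\mathbb E\prod_k(1-w_{k,0}\gamma_k).$$

Let $n_{sum}(\varepsilon,\rho)$ be the least $n$ with the following property. For every $K$ and all monotone weights, some estimator is within $\varepsilon$ of $CTR_{sum}/K$ with probability at least $2/3$, under every law of $(\gamma,\sigma)$. Define
$$\kappa_{sum}(\rho)=\limsup_{\varepsilon\to0}\frac{\ln n_{sum}(\varepsilon,\rho)}{\ln(1/\varepsilon)} .$$
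Define $\kappa_{set}$ in the same way for $CTR_{set}$, and $\kappa_{any}$ for $CTR_{sum}/K$ without monotonicity. All three are at least 2, since $K=1$ includes estimating the bias of a coin. Our lower bounds also hold for the limit inferior.

## 4 Smoothed IPS with the User Browsing Model

Let $Z_i\in[0,\rho]$ be the click indicator of item $i$, divided by the weight $w_{k,j}$ that applied to it in the record. Our estimators average multilinear polynomials of $Z$. For $\rho<2$ we use $f_k(Z)$, that is, we run (1) on $Z$ without clipping. For $\rho\ge2$ we replace $f_k$ by a surrogate and then smooth it.

**A coupling.** Fix $a\in\{0,1\}^K$. Call position $i$ *attractive* if $a_i=1$, and count position 0 as attractive. Independently for each $i\ge1$, declare $i$ *spontaneous* with probability $\mu$, and draw an independent $R_i\in\{0,\dots,i\}$ with
$$\Pr(R_i\le j)=(w_{i,j}-\mu)/\lambda\qquad(j<i).$$
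Monotonicity in $j$ makes this a valid distribution. Let $i$ be examined if it is spontaneous or if the last click is at a position $j\ge R_i$. This reproduces the UBM.

Fix $k$. Let $s$ be the last attractive spontaneous position before $k$, or 0 if there is none. An attractive $j<k$ is a *break* if no attractive $i\in(j,k]$ has $R_i\le j$. Let $Y$ count the breaks in $[s,k)$. Appendix A.3 shows that
$$f_k(a)=a_k\big(\mu+\lambda\Pr(Y=0)\big). \tag{2}$$

**The surrogate.** For an integer $L\ge1$ put
$$b=\lceil24\sqrt\rho\,\rceil,\qquad D=3bL,\qquad M=b^2L,\qquad \beta=8D/M=24/b\in[\mu,1].$$
With $T_{3b}$ the Chebyshev polynomial, define
$$\varphi(y)=\frac{L\,\big(1-T_{3b}(1-2y/M)\big)}{18\,y},\qquad p(y)=\varphi(y)^L\prod_{i=1}^L\Big(1-\frac yi\Big).$$
*Mark* each position independently with probability $\beta$. Let $\mathcal G$ be the event that fewer than $D$ attractive positions in $(s,k)$ are marked. The surrogate $g_k$ is the multilinear polynomial with
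$$g_k(a)=a_k\big(\mu+\lambda\,\mathbb E[\mathbf 1_{\mathcal G}\,p(Y)]\big)\qquad(a\in\{0,1\}^K). \tag{3}$$

**Smoothing.** For a polynomial $g$ with homogeneous parts $g^{(r)}$, let
$$S_Ng=\sum_r\Pr\big(\mathrm{Poisson}(24N)\ge r+N+2\big)\,g^{(r)} .$$

> **Algorithm 1: Smoothed UBM-IPS**
>
> Input: weights $w$, accuracy $\varepsilon$, and $n$ records.
>
> 1. Compute the vector $Z^{t}$ of each record $t$.
> 2. If $\rho<2$, set $h_k=f_k$. Otherwise set $L=\lceil\ln(10/\varepsilon)\rceil$ and $h_k=S_{2D}\,g_k$.
> 3. Return $\frac1{nK}\sum_t\sum_kh_k(Z^t)$.

Given the values of $p$ and the Poisson tails, each record takes $\mathrm{poly}(K)$ arithmetic operations. To evaluate (3), scan from $k$ toward 0 and keep three numbers: the smallest $R_i$ among attractive positions so far, the number of breaks, and the number of attractive marked positions. The transition at $i$ is affine in $x_i$. Running this dynamic program at $x=zZ$, with $z$ a formal variable, gives every $g_k^{(r)}(Z)$.

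## 5 Theoretical Analysis

We first treat unbiased estimation and the threshold, and then prove matching bounds above it. Proofs not given here are in the Appendix.

**Lemma 1.** *For every multilinear $h$, $\mathbb E[h(Z)\mid\gamma,\sigma]=h(\gamma)$. Given $\sigma$, no other function of one record's clicks has this expectation for all $\gamma$.*

A multilinear polynomial attains its largest absolute value on a box at a vertex. It therefore suffices to find $h$ that is close to $f_k$ on $\{0,1\}^K$ and not too large on $\{0,\rho\}^K$.

**Theorem 1.**

*(a) If $\rho<2$ and the weights are monotone, then $|f_k(Z)|\le1/(2-\rho)$. Hence $n_{sum}=O((2-\rho)^{-2}\varepsilon^{-2})$.*

*(b) If $\rho>2$, then $\kappa_{sum}(\rho)\ge2(\rho-1)>2$.*

*(c) For all $\rho\geq 1$, $\kappa_{set}(\rho)=2\max\{1,\rho-1\}$.*

For complex $z$ with $|1-z|<1$, put $\Lambda(z)=|z|/(1-|1-z|)\ge1$. For an integer $N\geq1$, call a multilinear $g$ *$N$-tame* if
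$$|g(za)|\le(16\Lambda(z))^N\quad\text{for all such } z \text{ and all } a\in\{0,1\}^K.$$

**Lemma 2.** *The surrogate $g_k$ is $2D$-tame, and $|g_k-f_k|\le2e^{-L}$ on $\{0,1\}^K$.*

**Lemma 3.** *If $g$ is $N$-tame and $\rho\ge2$, then $|S_Ng-g|\le3e^{-N}$ on $\{0,1\}^K$ and $|S_Ng|\le e^{21\rho N}$ on $\{0,\rho\}^K$.*

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for all $\rho\ge2$, $\varepsilon\le1/2$, $K$, and monotone weights. If*
$$n\ge\varepsilon^{-C\rho^{3/2}}\ln(2/\delta),$$
*then Algorithm 1 is within $\varepsilon$ of $CTR_{sum}/K$ with probability at least $1-\delta$.*

*Proof.* By Lemmas 1–3, the bias is at most $5e^{-L}\le\varepsilon/2$, and $|h_k(Z)|\le e^{42\rho D}$. By Hoeffding's inequality, $8\varepsilon^{-2}e^{84\rho D}\ln(2/\delta)$ records suffice. Finally, $D\le75\sqrt\rho\,L$. ∎

By a union bound, a finite class $\Pi$ of reordering policies can be evaluated simultaneously if $\delta$ is replaced by $\delta/|\Pi|$.

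For the lower bound we need pages of items whose emptiness is hard to detect.

**Lemma 4.** *For each $m\ge1$ there are distributions $\psi_0^m,\psi_1^m$ on $\{0,1\}^{20m^2}$ with the same marginals on any $m$ coordinates, such that $\psi_0^m(\mathbf 0)\ge0.66$ and $\psi_1^m(\mathbf 0)=0$. Under both, the expected number of ones is at most 3.*

**Theorem 3.** *There are absolute constants $c,\rho_0>0$ such that for $\rho\ge\rho_0$ and every integer $L\ge1$, there exist $K=O(\rho^4L)$, monotone weights, and two user populations with these properties:*

1. *Their values of $CTR_{sum}$ differ by at least $8^{-L}/4$.*
2. *Under uniformly random logging, their laws of one record are within total variation $\exp(-c\rho^{3/2}L)$, even if the record lists the examined positions.*

*Together with Theorems 1 and 2, this gives $\kappa_{sum}(\rho)=\Theta(\rho^{3/2})$.*

*Proof (sketch).* Let a click on one page make the user read the next. The effect of an early click can then cross about $\rho$ sparse pages, provided that none is empty. Detecting emptiness of one page requires an event of probability $e^{-\Omega(\rho)}$. Detecting whether some page is empty requires this event on $\Omega(\sqrt\rho)$ pages of the same record. Appendix A.6 gives the full proof. ∎

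The square root arises because monotone browsing tests an AND of page conditions. General weights can also compute parities.

**Theorem 4.** *For $\rho\ge2$, $\;\Omega(\rho^2/\ln\rho)\le\kappa_{any}(\rho)\le O(\rho^2)$.*

## 6 Conclusion

With one record per user, a new ranking can be evaluated under the UBM at a cost independent of the list length. For monotone weights, the usual rate holds below examination ratio two and fails above it. The sample exponent has order $\rho$ for $CTR_{set}$ and $\rho^{3/2}$ for $CTR_{sum}$. Without monotonicity the latter rises to $\rho^2$, up to a logarithm.

These are worst-case statements over weights and list lengths, although the hard lists have length only $O_\rho(\log^2(1/\varepsilon))$. For fixed $K$, the unbiased estimator retains the usual rate, with a constant depending on $K$. The constants in Theorems 2 and 3 are far apart, and we make no empirical claim for the smoothed estimator. The exact value of $\kappa_{sum}(\rho)$ for $\rho\ge2$ is not determined here.

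## A Supplement

The lower bounds use the two-point method. If two values of the estimand differ by more than $2\varepsilon$, success under both populations requires total variation at least $1/3$ between the two laws of the data.

Two constructions use *page weights*. Split positions $1,\dots,K_0$ into consecutive pages, and regard position 0 as the page before the first. Set $w_{k,j}=1$ if $k\le K_0$ and $j$ lies in the page of $k$ or the preceding page. Set $w_{k,j}=\mu$ otherwise. These weights are monotone. Items $1,\dots,K_0$ are *live*, and the rest are *dummies* with attractiveness 0.

### A.1 Proof of Lemma 1

Given $\gamma$, $\sigma$ and the clicks logged above item $i$, the mean of $Z_i$ is $\gamma_i$. Removing factors from the bottom of the logged list upward gives $\mathbb E[\prod_{i\in I}Z_i\mid\gamma,\sigma]=\prod_{i\in I}\gamma_i$ for every $I$.

For fixed $\sigma$, expectation maps functions of the click vector linearly to multilinear polynomials in $\gamma$. We have just shown that this map is onto. Both spaces have dimension $2^K$, so it is also injective. ∎

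### A.2 Proof of Theorem 1

**(a)** It suffices to consider $x\in\{0,\rho\}^K$. The signed measure $q_k$ in (1) has total mass 1. Let $\|q_k\|$ be the maximum of $|q_k(I)|$ over intervals $I$. If $x_k=0$, step $k$ leaves this norm unchanged.

If $x_k=\rho$, then $q_k(j)=-u_jq_{k-1}(j)$ for $j<k$, where $u_j=\rho w_{k,j}-1\in[0,\rho-1]$ is nondecreasing. Each set $\{j:u_j>v\}$ is an interval. So for an interval $I\subseteq[0,k)$,
$$|q_k(I)|=\Big|\int_0^{\rho-1}q_{k-1}\big(I\cap\{j:u_j>v\}\big)\,dv\Big|\le(\rho-1)\|q_{k-1}\|.$$
An interval containing $k$ is the complement of such an $I$, so $\|q_k\|\le1+(\rho-1)\|q_{k-1}\|$. By induction, $|f_k(x)|\le\|q_k\|\le1/(2-\rho)$. Lemma 1 and Chebyshev's inequality give the sample bound.

**(b)** We adapt the generating-function construction of [13]. For $\tau\ge2$, let $\alpha=1-1/\tau$ and $\pi_j=(1-\alpha)\alpha^j$, and define
$$\Psi(z)=\sum_{j\ge0}\Delta_jz^j=\frac{1-\alpha}{3}(1-z)\exp\Big(\frac\tau2-\frac{\tau}{1-\alpha z}\Big).$$
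Since $\operatorname{Re}\frac1{1-v}>\frac12$ for $|v|<1$, the exponential has modulus at most 1 on $|z|<1/\alpha$. Cauchy's estimate gives $|\Delta_j|\le\frac{1-\alpha}{3}(\alpha^j+\alpha^{j-1})\le\pi_j$. Also $\Psi(1)=0$, so $\pi\pm\Delta$ are distributions, and $\Delta_0=e^{-\tau/2}/(3\tau)$.

Binomial thinning at rate $\mu$ substitutes $\lambda+\mu z$ for $z$. Write
$$1-\alpha(\lambda+\mu z)=u(1-\alpha'z),\qquad u=\mu+\lambda/\tau,\qquad \alpha'=\alpha\mu/u.$$
The thinned version of $\pi$ is $\pi'_j=(1-\alpha')\alpha'^j$, and $1-\alpha'\ge1-\alpha$. On $|z|<1/\alpha'$ we have $\mu|1-z|\le3$, so $|\Psi(\lambda+\mu z)|\le(1-\alpha)e^{\tau/2-\tau/(2u)}$. Since $1/u\ge\rho-\rho^2/\tau$, Cauchy's estimate bounds the thinned perturbation by
$$|\Delta'_j|\le\pi'_j\,e^{-(\rho-1)\tau/2+\rho^2/2}. \tag{4}$$

Use page weights with one page of $W=\lceil\rho\tau^2\rceil$ items, then a page of one item, then $W+1$ dummies. The single item's attractiveness is a fair bit $\xi$. A uniformly random subset of the first page, of size $\min(X,W)$, is attractive. In one population $X\sim\pi$ independently of $\xi$. In the other, $X\sim\pi+(2\xi-1)\Delta$.

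The marginal law of $X$ is the same in both, and $f_{W+1}=\xi(1-\lambda\mathbf 1\{X=0\})$. So $CTR_{sum}$ differs by $\lambda\Delta_0/2$. The probability of no click is $\mathbf 1\{X=0\}(1-\mu\xi)$, so $CTR_{set}$ differs by $\mu\Delta_0/2$.

Log the dummies first. Every live item is then examined independently with probability $\mu$, and the record can be generated from $\xi$ and a $\mathrm{Bin}(\min(X,W),\mu)$ count. Removing the minimum changes each law by at most $\Pr(X>W)\le e^{-\rho\tau}$. After this change, (4) bounds the $\chi^2$ divergence, and hence the KL divergence, by $e^{\rho^2-(\rho-1)\tau}$. By Pinsker's inequality, $n$ records have total variation at most
$$2ne^{-\rho\tau}+\big(ne^{\rho^2-(\rho-1)\tau}/2\big)^{1/2}.$$
Thus $\Omega_\rho(e^{(\rho-1)\tau})$ records are needed. Both gaps are $e^{-\tau/2-o(\tau)}$, even after division by $K=2W+2$. This proves (b) and the lower bound in (c).

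**(c)** We use the following result [13, Theorem 1, Proposition 9 and Remark 10]. For a random vector $A\in\{0,1\}^K$, the probability $\Pr(A=\mathbf 0)$ can be estimated from $n$ independent counts $\mathrm{Bin}(|A|,\mu)$ with mean squared error at most $n^{-\min\{1,\mu/(1-\mu)\}}$.

Keep the click on item $i$ with probability $\mu w_{i,0}Z_i\le1$. Given $\gamma$, the kept clicks are independent with means $\mu w_{i,0}\gamma_i$, by Lemma 1. Their number is such a count, with $A_i\sim\mathrm{Bernoulli}(w_{i,0}\gamma_i)$ independent given $\gamma$. Finally, $\Pr(A=\mathbf0)=1-CTR_{set}$. ∎

### A.3 Proof of Lemma 2

**Identity (2).** Suppose that $k$ is attractive and not spontaneous. If $k$ is not clicked, let $j\ge s$ be the last click before it. Every attractive $i\in(j,k]$ went unexamined, so $R_i>j$ and $j$ is a break.

Conversely, let $j\in[s,k)$ be a break. A first click $i\in(j,k]$ would be attractive and not spontaneous, which forces $R_i\le j$. This is impossible, so $k$ is not clicked.

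**The polynomial.** Since $T_{3b}'(1)=9b^2$, we have $p(0)=1$. The degree of $p$ is $D$. For $0<y\le M$ we have $|\varphi(y)|\le L/(9y)$. For $y>M$ the same bound holds with an extra factor $(4y/M)^{3b}$. For integers $y\ge1$, the product in $p$ has modulus $\binom{y-1}{L}\le(ey/L)^L$. Since $e/9<1/e$, integers $y$ satisfy
$$|p(y)|\le e^{-L}\quad(1\le y\le M),\qquad |p(y)|\le e^{-L}(4y/M)^D\quad(y>M). \tag{5}$$

Write $p(y)=\sum_{r\le D}c_r\binom yr$. All roots of $p$ are positive reals, so the coefficients of $p(-y)$ are the absolute values of those of $p(y)$. Each power of $y$ is a nonnegative combination of the $\binom yr$. Using $T_{3b}(3)\le6^{3b}$, we get
$$\sum_r|c_r|\binom Mr\le p(-M)\le\Big(\frac{6^{3b}}{18b^2}\Big)^L\binom{M+L}{L}\le 6^D\Big(\frac{e(b^2+1)}{18b^2}\Big)^L\le6^D.$$
Since $\binom Mr\ge(M/D)^r\geq\beta^{-r}$ for $r\le D$,
$$|c_r|\le6^D\beta^r. \tag{6}$$

**Accuracy.** Let $\beta'=1-\lambda(1-\beta)\in[\beta,2\beta]$. Scan from $k-1$ toward 0 through the attractive positions that are marked or spontaneous. If $\mathcal G$ fails, the first $D$ of them are all non-spontaneous. Hence
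$$\Pr(\mathcal G^c)\le(1-\mu/\beta')^D\le e^{-b^2L/(16\rho)}\le e^{-L}.$$

Now condition on everything except the marks. Let $m$ count the attractive positions in $(s,k)$, so $Y\le m+1$. If $Y>M$, then $m\ge M$, and a Chernoff bound gives
$$\Pr(\mathrm{Bin}(m,\beta)<D)\le e^{D-\beta m/2}\le e^{-3Dm/M}\le(8m/M)^{-D}\le(4Y/M)^{-D}.$$
With (5), this yields $\mathbb E[\mathbf 1_{\mathcal G}|p(Y)|\mathbf 1\{Y\ge1\}]\le e^{-L}$. Comparing (2) and (3) proves the accuracy claim.

**Tameness.** Tameness is preserved by averaging, so fix all $R_i$. Expand
$$p(Y)=\sum_{J\subseteq[s,k),\ |J|\le D}c_{|J|}\,\mathbf 1\{\text{every }j\in J\text{ is a break}\}.$$
Split the expectation in (3) according to $s$ and the set $H$ of marked attractive positions in $(s,k)$, where $|H|<D$. Put
$$U=\{i\le k:R_i\le j<i\text{ for some }j\in J\},\qquad I=(J\cup H)\setminus\{s\}.$$
When $a_k=1$, the term $(s,J,H)$ vanishes if $U$ meets $J\cup H\cup\{k\}$. Otherwise it is the value at $x=a$ of
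$$c_{|J|}\;e_s(x)\prod_{i\in I}\alpha_ix_i\prod_{i\in(s,k)\setminus I}(1-\beta_ix_i), \tag{7}$$
where

- $e_0=1$, and $e_s=\mu x_s$ for $s\geq1$;
- $\alpha_i=\lambda\beta$ on $H$, and $\alpha_i=\lambda(1-\beta)$ on $I\setminus H$;
- $\beta_i=1$ on $U$, and $\beta_i=\beta'$ elsewhere.

These terms are multilinear, so $g_k$ is the average over $(R_i)$ of $x_k(\mu+\lambda\Sigma)$, where $\Sigma$ is their sum.

Let $\ell=|I|<2D$. At most $2\cdot3^\ell$ pairs $(J,H)$ give the same $(s,I)$. By (6), each has $|c_{|J|}|\prod_i\alpha_i\le6^D\beta^{|J|+|H|}\le6^D\beta^\ell$.

Set $x=za$ and $v=1-|1-z|$. Then $|1-\beta_iz|\le1-\beta_iv\le1-\beta v$. Only attractive $s$ and $I$ contribute. For $s\ge1$, the pair $(s,I)$ is determined by the $\ell+1$ numbers of attractive positions skipped when moving from $k$ through $I$ to $s$. For $s=0$, the first $\ell$ such numbers determine it. Each skipped position contributes a factor of modulus at most $1-\beta v$. Summing geometric series, the terms with a given $\ell$ have total modulus at most
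$$2\cdot3^\ell6^D(\beta|z|)^\ell\Big[\frac{\mu|z|}{(\beta v)^{\ell+1}}+\frac1{(\beta v)^{\ell}}\Big]\le4\cdot3^\ell6^D\Lambda^{\ell+1},$$
where we used $\mu\le\beta$. Summing over $\ell<2D$ and using $|z|\le2$ gives $|g_k(za)|\le4\cdot54^D\Lambda^{2D}\le(16\Lambda)^{2D}$. ∎

### A.4 Proof of Lemma 3

Fix $a\in\{0,1\}^K$. The polynomial
$$\phi(u)=\sum_rg^{(r)}(a)\frac{u^{r+N+1}}{(r+N+1)!}$$
has Laplace transform $G(\zeta)=\zeta^{-N-2}g(a/\zeta)$. On the line $\operatorname{Re}\zeta=3/4$ we have $|1-1/\zeta|<1$ and
$$\Lambda(1/\zeta)=\frac{|\zeta|+|\zeta-1|}{2\operatorname{Re}\zeta-1}\le4|\zeta|.$$
So $|G(\zeta)|\le64^N|\zeta|^{-2}$ there. Laplace inversion along this line gives $|\phi(u)|\le\frac23\,64^Ne^{3u/4}$ for $u\ge0$.

The identity $\Pr(\mathrm{Poisson}(\tau)\ge j+1)=\int_0^\tau e^{-u}u^j/j!\,du$ now gives
$$g(a)-S_Ng(a)=\int_{24N}^\infty e^{-u}\phi(u)\,du,\qquad S_Ng(\rho a)=\rho^{-N-1}\int_0^{24N}e^{-u}\phi(\rho u)\,du.$$
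The first has modulus at most $\frac83\,64^Ne^{-6N}\le3e^{-N}$. The second has modulus at most $64^Ne^{18\rho N}\le e^{21\rho N}$. ∎

### A.5 Proof of Lemma 4

Let $\mathcal T=\{0,1,4\}\cup\{20i^2:1\le i\le m\}$. For $t\in\mathcal T$, let $\omega(t)$ be proportional to $1/\prod_{u\in\mathcal T\setminus\{t\}}(t-u)$, with $\omega(0)=1$. These divided-difference weights alternate in sign and annihilate every polynomial of degree at most $m+1$. Direct calculation gives
$$\omega(4)=\frac13\prod_{i\le m}\Big(1-\frac1{5i^2}\Big)^{-1}\le\frac{1}{3(1-\pi^2/30)}\le\frac12,$$
$$|\omega(t)|=\frac{8}{(t-1)(t-4)}\cdot\frac{m!^2}{(m-i)!\,(m+i)!}\qquad(t=20i^2).$$
The positive weights lie at $0$, $4$, and the points $t=80l^2$, where $\omega(t)\le9/t^2$. Their total lies in $[1,1.51]$, and their first moment is below 3. The negative part has the same mass and first moment in absolute value.

For $\psi^m_0$, draw $t$ from the normalized positive part and output a uniform vector with $t$ ones. For $\psi_1^m$, use the negative part. The probability of any pattern on $m$ coordinates is a polynomial in $t$ of degree at most $m$, so the marginals agree. ∎

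### A.6 Proof of Theorem 3

**Construction.** Put
$$m=\lfloor\rho/300\rfloor,\qquad W=20m^2,\qquad d=\lfloor\sqrt{\rho/600}\rfloor,\qquad B=20d^2\le\rho/30.$$
A *section* with bit $\xi$ consists of $B$ pages of $W$ items. To generate it, draw $y\sim\psi^d_\xi$, then draw the attractiveness vector of page $r$ from $\psi^m_{1-y_r}$, independently over $r$.

The target list has a one-item page with attractiveness $\xi_0$, then $L$ sections with bits $\xi_1,\dots,\xi_L$, then a one-item page with attractiveness $\xi_{L+1}$. Sections are independent given the bits. Thus $K_0=LBW+2$. Add dummies up to $K=\lceil\rho K_0\rceil$ and use page weights. In the two populations, $(\xi_0,\dots,\xi_{L+1})$ is uniform subject to even and odd parity, respectively.

**Separation.** The difference in $CTR_{sum}$ is $2\,\mathbb E[(-1)^{\sum_i\xi_i}\sum_kf_k]$, taken under independent fair bits. Only terms that involve both $\xi_0$ and $\xi_{L+1}$ survive, so only $f_{K_0}$ matters.

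Let page $i$ contain $A_i$ attractive items, and let $Q_i$ be the probability that it receives no click. If the preceding page has a click, page $i$ is fully examined. Otherwise it is examined at rate $\mu$ until its first click. Hence
$$Q_i=\mathbf 1\{A_i=0\}+Q_{i-1}\,\eta(A_i),\qquad \eta(A)=\lambda^A\,\mathbf 1\{A\ge1\}.$$
The first page has $Q_1=1-\xi_0$, and $f_{K_0}=\xi_{L+1}(1-\lambda Q_{LB+1})$. The surviving term is therefore $\lambda\xi_0\xi_{L+1}\prod_i\eta(A_i)$, with the product over all section pages. The difference equals
$$\frac\lambda2\Big(\frac{\theta_0-\theta_1}{2}\Big)^L,$$
where $\theta_\xi$ is the mean of $\prod_i\eta(A_i)$ over one section with bit $\xi$.

By Lemma 4, the mean of $\eta$ is at least $1-3\mu$ under $\psi_1^m$ and at most $0.34$ under $\psi_0^m$. If $\xi=0$, then $y=\mathbf0$ with probability at least $0.66$, so $\theta_0\ge0.66(1-3\mu B)\ge0.594$. If $\xi=1$, then $y\ne\mathbf0$, so $\theta_1\le0.34$. The difference is at least $8^{-L}/4$.

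**Indistinguishability.** All weights are $\mu$ or 1. We may therefore let a position be examined exactly when it is spontaneous or its current weight is 1. Call a live item *revealed* if its logged position is spontaneous or is among the first $K_0$. Unrevealed items are never examined. So the record, including examinations, is determined by the order, the spontaneous positions, and the attractiveness bits of the revealed items.

The order and the spontaneous positions are independent of the user. Any $j$ given items all land among the first $K_0$ positions with probability at most $(K_0/K)^j\le\mu^j$. Thus any $\ell$ given live items are all revealed with probability at most $(2\mu)^\ell$.

Call a page *exposed* if at least $m$ of its items are revealed. Call a section exposed if at least $d$ of its pages are exposed. Condition on the order and the spontaneous positions. By Lemma 4, the law of the revealed bits of an unexposed page does not depend on its $y_r$. The revealed bits of an unexposed section thus depend on fewer than $d$ coordinates of $y$, and so their law does not depend on the section's bit.

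Any $L+1$ of the bits $\xi_i$ are uniform under both populations. The two conditional laws of the record therefore agree unless every section is exposed. Since
$$\binom Wm(2\mu)^m\le(40em\mu)^m\le e^{-m}, \tag{8}$$
a union bound shows that, for large $\rho$, the total variation is at most
$$\Big[\binom Bd\binom Wm^d(2\mu)^{md}\Big]^L\le(Be^{-m})^{dL}\le e^{-mdL/2}.$$

**The exponent.** Take the largest $L$ with $8^{-L}/(4K)>2\varepsilon$. For fixed $\rho$, this is $L=(1-o(1))\log_8(1/\varepsilon)$. At least $e^{mdL/2}/3$ records are needed, so $\kappa_{sum}\ge md/(2\ln8)=\Omega(\rho^{3/2})$. For $\rho<\rho_0$, use $\kappa_{sum}\ge2$. ∎

### A.7 Proof of Theorem 4

**Upper bound.** Spontaneous positions can be defined without monotonicity: examine every other position $i$ with probability $(w_{i,j}-\mu)/\lambda$. Given $s$ and the set $I$ of attractive positions in $(s,k)$, an attractive $k$ is clicked with some probability $\theta_{s,I}\in[0,1]$. Hence, with $e_s$ as in (7),
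$$f_k(x)=x_k\sum_{s,I}\theta_{s,I}\,e_s(x)\prod_{i\in I}\lambda x_i\prod_{i\in(s,k)\setminus I}(1-x_i).$$
Keep the terms with $|I|<N=\lceil\rho L\rceil$. The error on $\{0,1\}^K$ is at most $\lambda^N\le e^{-L}$. The geometric-series count in A.3, with $\beta=1$, bounds the truncated polynomial at $za$ by $4N\Lambda^N$, so it is $N$-tame. Lemma 3 and the proof of Theorem 2 give $\kappa_{any}=O(\rho^2)$.

**Lower bound.** We may assume that $\rho$ is large. Keep $m$ and $W$ from A.6, and let $\ell=\lceil\ln\rho\rceil$. The live list has a start item with attractiveness $\xi_0$, then $L$ stages with bits $\xi_1,\dots,\xi_L$, then an end item with attractiveness $\xi_{L+1}$. The parity populations, dummies and logging are as in A.6.

Stage $t$ has two chains $(t,u)$, $u\in\{0,1\}$. A chain has $2\ell$ consecutive nodes, $\ell$ with each label $v\in\{0,1\}$. A node is an always attractive *head* followed by a page of $W$ items. The page is drawn independently from $\psi_0^m$ if $v=\xi_t$, and from $\psi_1^m$ otherwise. An empty page therefore certifies $\xi_t=v$.

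Write $j\to k$ to mean $w_{k,j}=1$. All weights are $\mu$ except the following:

- Position $0\to$ the start item $\to$ the first head of chain $(1,0)$.
- Each head $\to$ every item of its page.
- Each page item $\to$ the next head in its chain, if there is one.
- Each head with label $v$ in chain $(t,u)$ $\to$ the first head of chain $(t+1,u\oplus v)$. For $t=L$, this arrow leads to the end item if $u\oplus v=0$ and is absent otherwise.

If some attractive position after the start is spontaneous, the click on the end item does not depend on $\xi_0$. Otherwise the clicks follow the arrows: a nonempty page advances the chain, and an empty page passes to the next stage. The end item is then clicked exactly when $\xi_0=\xi_{L+1}=1$, every visited chain contains an empty page, and $\xi_1\oplus\dots\oplus\xi_L=0$.

Given the bits, the part of $f_{K_0}$ involving both $\xi_0$ and $\xi_{L+1}$ therefore has mean
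$$\lambda\,\xi_0\xi_{L+1}\,\chi^L\,\mathbf 1\{\xi_1\oplus\dots\oplus\xi_L=0\},\qquad \chi=\mathbb E\big[\lambda^A\,\mathbf 1\{\text{a given chain has an empty page}\}\big].$$
Here $A$ counts the attractive items in that chain's stage. By symmetry, $\chi$ depends on neither the chain nor the stage's bit. Since $\mathbb EA\le16\ell$,
$$\chi\ge1-16\ell\mu-0.34^\ell\ge1-17\ell/\rho.$$
The two values of $CTR_{sum}$ differ by $\lambda\chi^L/4$.

As in A.6, the conditional laws of the record agree unless every stage has an exposed page. By (8), this has probability at most $(4\ell e^{-m})^L$. Since $K=O_\rho(L)$, letting $L\to\infty$ gives
$$\kappa_{any}\ge\frac{m-\ln(4\ell)}{\ln(1/\chi)}=\Omega(\rho^2/\ln\rho).\qquad∎$$

## B The Simulated UBM-IPS Estimator

The importance-weighting identity of [1] presupposes the target list's last-click probabilities. This example concerns the simulation that replaces them, when each context occurs once.

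Take $K=4$ and $w_{1,0}=w_{2,1}=1$, with all other weights equal to $\mu$. Items 1 and 2 are always attractive, and the others never are. The log shows the order $(3,4,1,2)$. The target order $(1,2,3,4)$ has $CTR_{sum}=2$.

The simulation gives item 1 the reward $Z_1\in\{0,\rho\}$ and declares it clicked exactly when $Z_1=\rho$, which has probability $\mu$. The mean reward of item 2 is then $\mu+\lambda\mu$. The estimate converges to $2-\lambda^2$.

Running (1) without clipping gives $Z_1+Z_2\big(Z_1+\mu(1-Z_1)\big)$, whose mean is exactly 2.
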